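# Calm descriptions of sets: existence and least number of inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calmness of a finite inequality system is usually studied with the constraint functions given. Here only the feasible set is given. We prove that a compact subset of $\mathbb R^n$ is the feasible set of a finite $\mathcal C^1$-system, calm at every feasible point, if and only if it is subsmooth and splits into finitely many pieces on which its normal cone is uniformly continuous. A local version holds for closed sets. For every full-dimensional polytope we determine the least number of inequalities in such a system, for smooth, for polynomial and for convex $\mathcal C^1$ constraints. For simple polytopes with $M$ facets in a fixed dimension $n\ge4$, the worst-case numbers are, respectively, $n$, of order $\log M$, and $M$. Every smooth system with compact feasible set and linearly independent active gradients can be reduced to $n$ inequalities without changing any calmness modulus. Finally, some convex body in $\mathbb R^4$ has a calm description by five $\mathcal C^1$ inequalities, but none by finitely many convex $\mathcal C^1$ inequalities.

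## 1. Introduction

Let $g_1,\dots,g_m\in\mathcal C^1(\mathbb R^n)$. We deal with the system
$$\sigma(b):=\{g_i(x)\le b_i,\ i=1,\dots,m\}$$
and its feasible set mapping $\mathcal F:\mathbb R^m\rightrightarrows\mathbb R^n$, under the following conventions.

- The nominal parameter is $b=0$, and parameters are measured by $\|\cdot\|_\infty$.
- $\mathbb R^n$ carries the Euclidean norm, with closed unit ball $\mathbb B$. A prime denotes transposition.
- $g:=\max_i g_i$, $g_+:=\max\{g,0\}$, and $T(x):=\{i: g_i(x)=0\}$.
- $N_S(x)$ is the Fréchet normal cone to a closed set $S$ at $x$.

**Definition.** $\mathcal F$ is *calm* at $(0,\bar x)\in\operatorname{gph}\mathcal F$ if, for some $\kappa\ge 0$,
$$d(x,\mathcal F(0))\le\kappa\,g_+(x)\quad\text{for all }x\text{ near }\bar x .$$
The infimum of these $\kappa$ is the *calmness modulus* $\operatorname{clm}\mathcal F(0,\bar x)$.

This is the error bound form of the usual definition. Calmness belongs to the system and not to the set: compare $\{x^2\le0\}$ with $\{x\le0,\,-x\le0\}$. We therefore ask: *which sets are feasible sets of calm systems, and how many inequalities do they need?*

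**Definition.** Let $S\subset\mathbb R^n$ be closed and let $Q\subset S$ be nonempty and compact. The system is a *calm description of $S$ around $Q$* if $\mathcal F(0)$ coincides with $S$ near $Q$ and $\mathcal F$ is calm at $(0,x)$ for all $x\in Q$. If $S$ is compact, $Q=S$ and $\mathcal F(0)=S$, we simply call it a *calm description of $S$*.

By compactness, a system is a calm description around $Q$ exactly when there are $\kappa>0$ and an open set $U\supset Q$ such that
$$g\le0\ \text{ on }S\cap U,\qquad d(\cdot,S)\le\kappa\, g_+\ \text{ on }U. \tag{1}$$

We start from two known facts (for the second, compare [LMY'18, Proposition 3.1]).

**Theorem 1.** *(i) If (1) holds and $x\in S\cap U$, then*
$$N_S(x)=\operatorname{cone}\{\nabla g_i(x):i\in T(x)\}.$$
*Moreover, each $v\in N_S(x)$ can be written as $\sum_{i\in T(x)}\lambda_i\nabla g_i(x)$ with $\lambda_i\ge0$ and $\sum_i\lambda_i\le\kappa\|v\|$.*

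*(ii) Let $g\le0$ on $S$ and $\alpha>0$. Suppose that for every $z\in S$ near $Q$ and every unit vector $u\in N_S(z)$ there is $i\in T(z)$ with $\nabla g_i(z)'u\ge\alpha$. Then the system is a calm description of $S$ around $Q$, with moduli at most $1/\alpha$ on $Q$.*

*Proof.* (i) If $i\in T(x)$, then $x$ maximizes $g_i$ locally on $S$, so $\nabla g_i(x)\in N_S(x)$. The Fréchet subdifferential of $d(\cdot,S)$ at $x$ is $N_S(x)\cap\mathbb B$ [RW'98, Example 8.53]. By (1), it is contained in that of $\kappa g_+$, which is $\kappa\operatorname{conv}(\{0\}\cup\{\nabla g_i(x):i\in T(x)\})$.

(ii) Let $z$ be a nearest point of $S$ to $x\notin S$, so that $x-z\in N_S(z)$. Given $\varepsilon>0$, uniform continuity of the gradients near $Q$ yields $g(x)\ge(\alpha-\varepsilon)\|x-z\|$ when $x$ is close enough to $Q$. ∎

**Remarks**

- Every closed set is the zero set of a nonnegative $\mathcal C^\infty$ function. Without calmness, one smooth inequality would always suffice.
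- If $S$ is compact, a calm description around $S$ can be turned into a calm description of $S$. Add to $g_1$ a nonnegative $\mathcal C^\infty$ function that vanishes near $S$ and exceeds $-g_1$ outside $U$. We call this the *outer correction*. It need not preserve convexity or analyticity.

## 2. Antecedents and main goals

- Cánovas, Henrion, López and Parra [CHLP'16] estimate the calmness modulus through the outer limit of the subdifferentials of $g$, for linear, convex and $\mathcal C^1$-systems. Their estimates were sharpened in [LMY'18] and [ERS'19], and second-order formulas for convex systems are proposed in [Ca'26]. In all these works the system is fixed.

- That outer limit is a finite union of polytopes spanned by active gradients. Section 3 identifies the trace that this finiteness leaves on the feasible set, and shows that, together with subsmoothness [ADT'05], it characterizes the sets with a calm description. For representations by a single *nonsmooth* inequality, see [CC'99].

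- The number of inequalities has been studied for polynomial systems, with no stability requirement. By the Bröcker–Scheiderer theorem, every basic closed semialgebraic subset of $\mathbb R^n$ is described by $n(n+1)/2$ polynomial inequalities; see [BCR'98]. For polytopes, the work initiated in [GH'03] led to the following result.

**Theorem 2** [ABr'12]. *Every $n$-dimensional polytope in $\mathbb R^n$ is the solution set of $n$ polynomial inequalities.*

- Section 4 gives the exact numbers for polytopes once calmness is required. In particular, for $n\ge4$ no bound depending only on $n$ holds for polynomial systems, even for simple polytopes. For smooth systems and simple polytopes, the bound $n$ does hold.

- Convex sets described by nonconvex differentiable constraints appear in [La'10]. Section 5 shows that such constraints may be unavoidable in a calm description.

**Example 1.** A triangle has a calm description by two smooth inequalities. Orient its boundary. Near the first two thirds of each side, let $g_1$ be the affine function defining that side. These three segments are disjoint, so the prescriptions do not conflict. Let $g_2$ do the same near the last two thirds of each side. The proof of Theorem 4 completes this construction and extends it to higher dimensions.

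## 3. Limits of normal cones

For closed convex cones $K,L\subset\mathbb R^n$, let $\rho(K,L)$ be the Hausdorff distance between $K\cap\mathbb B$ and $L\cap\mathbb B$. With this metric they form a compact space.

**Definition.** Let $X\subset S$ be compact. The set $S$ is *subsmooth on $X$* (cf. [ADT'05]) if for every $\varepsilon>0$ there is $\delta>0$ such that
$$v'(y-z)\le\varepsilon\|y-z\|\quad\text{for } z\in X,\ v\in N_S(z)\cap\mathbb B,\ y\in S,\ \|y-z\|<\delta. \tag{2}$$
The mapping $N_S$ is *piecewise uniformly continuous on $X$* if $X$ is a union of finitely many sets on each of which $N_S$ is uniformly continuous for $\rho$.

The pieces are arbitrary sets. Convex sets satisfy (2) with $\varepsilon=0$.

**Theorem 3.** *Let $S$ be closed and let $Q\subset S$ be nonempty and compact. The following are equivalent:*

*(i) $S$ has a calm $\mathcal C^1$ description around $Q$.*

*(ii) On some compact neighborhood $X$ of $Q$ in $S$, the set $S$ is subsmooth and $N_S$ is piecewise uniformly continuous.*

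*(iii) For every $\kappa>1$, $S$ has a calm $\mathcal C^1$ description around $Q$ whose active gradients on $S$ have norm at most $1$ and whose calmness moduli on $Q$ are at most $\kappa$.*

*If $S$ is compact and $Q=S$, the words "around $Q$" can be dropped.*

We need a one-sided version of Whitney's extension theorem.

**Lemma 1.** *Let $Z\subset S$ be nonempty and compact, and let $v:Z\to\mathbb R^n$ be continuous. Suppose that for every $\varepsilon>0$ there is $\delta>0$ with*
$$v(z)'(y-z)\le\varepsilon\|y-z\|\quad\text{for }z\in Z,\ y\in S,\ \|y-z\|<\delta .$$
*Then some $h\in\mathcal C^1(\mathbb R^n)$ satisfies $h=0$ and $\nabla h=v$ on $Z$, and $h<0$ on $S\setminus Z$.*

*Proof.* For $y,z\in Z$ with $\|y-z\|<\delta$, applying the hypothesis at both points gives
$$|v(z)'(y-z)|\le\big(\varepsilon+\|v(y)-v(z)\|\big)\|y-z\|.$$
Thus $v(z)'(y-z)=o(\|y-z\|)$ uniformly on $Z$. Whitney's theorem [Wh'34] provides $f\in\mathcal C^1(\mathbb R^n)$ with $f=0$ and $\nabla f=v$ on $Z$. We may assume that $f$ has compact support. Put
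$$\eta(t):=\sup\Big\{\frac{f_+(y)}{d(y,Z)}:\ y\in S,\ 0<d(y,Z)\le t\Big\},\qquad\sup\emptyset:=0 .$$
This function is bounded and nondecreasing. Expanding $f$ at a nearest point of $Z$ to $y$ and using the hypothesis, we get $\eta(0+)=0$.

Choose a continuous nondecreasing $\tilde\eta$ with $\tilde\eta(0)=0$ and $\tilde\eta>\eta$ on $(0,\infty)$, and set $\theta(t):=\int_0^{2t}\tilde\eta$. Then $\theta$ is $\mathcal C^1$ and nondecreasing, it vanishes at $0$ together with its derivative, and $\theta(t)>t\eta(t)$ for $t>0$.

Let $r$ be a regularized distance to $Z$ [St'70, Chapter VI]: it is smooth with bounded gradient outside $Z$, and $d(\cdot,Z)\le r\le C\,d(\cdot,Z)$. Then $\theta\circ r$ is $\mathcal C^1$ on $\mathbb R^n$, vanishes on $Z$ together with its gradient, and exceeds $f$ on $S\setminus Z$. Take $h:=f-\theta\circ r$. ∎

*Proof of Theorem 3.* (i)⇒(ii). Take $U$ and $\kappa$ from (1), and a compact neighborhood $X\subset U$ of $Q$ in $S$. Given $z\in X$ and $v\in N_S(z)\cap\mathbb B$, use Theorem 1(i) to write $v=\sum_{i\in T(z)}\lambda_i\nabla g_i(z)$ with $\sum_i\lambda_i\le\kappa$. For $y\in S$ near $z$,
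$$v'(y-z)=\sum_{i\in T(z)}\lambda_i g_i(y)+o(\|y-z\|)\le o(\|y-z\|),$$
uniformly in $z$ and $v$. This is (2).

As pieces take $X_D:=\{z\in X:T(z)=D\}$. Let $y,z\in X_D$, with $v$ and $\lambda$ as above. Then $\sum_{i\in D}\lambda_i\nabla g_i(y)\in N_S(y)$, and the projection of $v$ onto $N_S(y)$ lies in $\mathbb B$. By symmetry in $y$ and $z$,
$$\rho(N_S(y),N_S(z))\le\kappa\max_i\|\nabla g_i(y)-\nabla g_i(z)\| .$$
Hence $N_S$ is uniformly continuous on $X_D$.

(ii)⇒(iii). Let $X_1,\dots,X_k$ be the nonempty pieces, and put $Z_j:=\operatorname{cl}X_j$. The restriction of $N_S$ to $X_j$ extends to a continuous cone-valued mapping $\Phi_j$ on $Z_j$. Passing to the limit, (2) holds for $z\in Z_j$ and $v\in\Phi_j(z)\cap\mathbb B$. In particular,
$$\Phi_j(z)\subset N_S(z)\quad\text{for }z\in Z_j. \tag{3}$$

Fix $\alpha\in(1/\kappa,1)$. Choose a finite set $E$ of unit vectors such that $\max_{e\in E}e'u\ge\alpha$ for every unit vector $u$. For $e\in E$ and $z\in Z_j$, let $v_{je}(z)$ be the projection of $e$ onto $\Phi_j(z)$. It is also the projection onto $\Phi_j(z)\cap\mathbb B$, so it depends continuously on $z$.

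Lemma 1 gives functions $g_{je}\in\mathcal C^1(\mathbb R^n)$ that are nonpositive on $S$. Within $S$, the function $g_{je}$ vanishes exactly on $Z_j$, where its gradient is $v_{je}\in\mathbb B$.

Let $z\in X_j$, let $u\in N_S(z)=\Phi_j(z)$ be a unit vector, and pick $e\in E$ with $e'u\ge\alpha$. Since $e-v_{je}(z)$ belongs to the polar cone of $\Phi_j(z)$,
$$\nabla g_{je}(z)'u\ge e'u\ge\alpha .$$
Theorem 1(ii) now yields (iii).

The implication (iii)⇒(i) is trivial. The last assertion follows from the outer correction. ∎

**Remark.** Condition (ii) does not mention polyhedrality. Nevertheless, by Theorem 1(i), it forces the normal cones near $Q$ to be polyhedral, with a common bound on the number of generators.

For semialgebraic sets, the second half of (ii) can be checked point by point. A *limit cone* at $x\in S$ is any $\rho$-limit of cones $N_S(x_l)$ with $S\ni x_l\to x$.

**Corollary 1.** *A nonempty compact semialgebraic set $S$ has a calm $\mathcal C^1$ description if and only if it is subsmooth on $S$ and has finitely many limit cones at each point.*

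*Proof.* Under (ii), every limit cone at $x$ is one of the $\Phi_j(x)$. This proves necessity.

Conversely, the set $\{(x,v):x\in S,\ v\in N_S(x)\cap\mathbb B\}$ is semialgebraic, with compact fibers over $S$. By Hardt's theorem [BCR'98, 9.3.2], its projection to $S$ is trivial over each member of a finite semialgebraic partition. Hence $N_S$ is continuous on each member. Triangulate $S$ compatibly with this partition [BCR'98, 9.2.1], and let $Y$ be the image of an open simplex.

Each $x\in\operatorname{cl}Y$ has a decreasing neighborhood basis $(V_l)$ with $V_l\cap Y$ connected. The cluster set of $N_S|_Y$ at $x$ is therefore a decreasing intersection of nonempty compact connected sets, so it is connected. Being finite, it is a single cone. Thus $N_S|_Y$ extends continuously to the compact set $\operatorname{cl}Y$, and is uniformly continuous. Apply Theorem 3. ∎

**Example 2** (Polyhedral normal cones are not enough). Let $S$ consist of the points of $\mathbb B\subset\mathbb R^3$ such that
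$$u_1x_1+u_2x_2+(u_1+u_2-1)x_3^2\le0\quad\text{for all unit vectors }u\in\mathbb R^2_+ .$$
This is a semialgebraic convex body, and the system has a Slater point. At a nonzero point of $S$ at most one $u$ is active, while $N_S(0)=\mathbb R^2_+\times\{0\}$. So all normal cones are polyhedral. However, $u$ is active at $(t^2(u_1-1),t^2(u_2-1),t)$. Letting $t\to0$, every ray of $N_S(0)$ is a limit cone. Hence $S$ has no calm $\mathcal C^1$ description.

**Example 3** (Semialgebraicity cannot be dropped in Corollary 1). Let $(r_l)_{l\ge1}$ enumerate the rationals in $(0,1)$, put $f(t):=\sum_l2^{-l}|t-r_l|$, and let
$$S:=\{x\in\mathbb R^2:f(x_1)\le x_2\le2\}.$$
A planar convex body has at most four limit cones at a point: $\{0\}$, the normal cone, and its bounding rays.

Suppose that $S$ has a calm $\mathcal C^1$ description, and take $X_j,Z_j,\Phi_j$ as in the proof of Theorem 3. Among the corners $(r_l,f(r_l))$, choose one, $x$, lying in the fewest sets $Z_j$. Since these sets are closed, all nearby corners $y$ lie in exactly the same ones. Choose $j$ with $x\in X_j$. By (3), $N_S(y)\supset\Phi_j(y)$, and $\Phi_j(y)\to N_S(x)$ as $y\to x$. So infinitely many corners have normal angles bounded away from zero. This is impossible, because these angles add up to at most $2\pi$.

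## 4. The number of inequalities

### The nonlinear differentiable case

In this section $\dim$ is the covering dimension.

**Theorem 4.** *Let $g_1,\dots,g_M\in\mathcal C^r(\mathbb R^n)$, $1\le r\le\infty$, have a nonempty compact feasible set $S$. For nonempty $D\subset\{1,\dots,M\}$ put $S_D:=\{x\in S:D\subset T(x)\}$, and let*
$$m:=\max\{|D|+\dim S_D:\ S_D\ne\emptyset\}.$$
*Then there are $h_1,\dots,h_m\in\mathcal C^r(\mathbb R^n)$ with feasible set $S$ such that:*

*(i) $\max_jh_j=g$ on a neighborhood of $\{g=0\}$;*

*(ii) both systems have the same set of active gradients and the same calmness modulus at each point of $S$.*

*If the active gradients of the original system are linearly independent at each point of $S$, then $m\le n$, so $S$ has a calm $\mathcal C^r$ description by at most $n$ inequalities.*

By (i), the outer limits of subdifferentials studied in [CHLP'16] are preserved as well.

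As in Example 1, each old constraint will be shared among several new ones. Let $\Sigma_m$ be the standard simplex in $\mathbb R^m$. For $1\le k\le m$, put
$$Y_{k,m}:=\{(y_1,\dots,y_k)\in\Sigma_m^k:\ \text{the }y_i\text{ have pairwise disjoint supports}\}.$$
We use two topological results, in which $(-1)$-connected means nonempty.

- The compact polyhedron $Y_{k,m}$ is $(m-k-1)$-connected. This comes from the proof of the topological Tverberg theorem [BSS'81]; see also [BK'06].
- Let $Y$ be a $(d-1)$-connected compact polyhedron, and let $A$ be a closed subset of a compact metric space $X$ with $\dim X\le d$. Then every continuous map $A\to Y$ extends continuously to $X$ (the Kuratowski–Dugundji theorem [Du'58]).

**Lemma 2.** *Let $F_1,\dots,F_M\subset\mathbb R^n$ be compact. For $D\neq\emptyset$ put $F_D:=\bigcap_{i\in D}F_i$, and suppose that $|D|+\dim F_D\le m$ whenever $F_D\ne\emptyset$. Then there are compact sets $Z_{ij}$ such that*
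$$F_i=\bigcup_{j=1}^mZ_{ij},\qquad Z_{ij}\cap Z_{lj}=\emptyset\quad\text{for } i\ne l .$$

*Proof.* It suffices to construct continuous maps $y_i:F_i\to\Sigma_m$ such that $y_i(x)$ and $y_l(x)$ have disjoint supports whenever $i\ne l$ and $x\in F_i\cap F_l$. Indeed, one can then let $Z_{ij}$ be the set where the $j$-th coordinate of $y_i$ is at least $1/m$.

Let $L_k$ be the compact set of points lying in at least $k$ of the $F_i$. We define $y_i$ on $F_i\cap L_k$ by downward induction on $k$, starting from $L_{m+1}=\emptyset$.

Suppose that this has been done for $k+1$, and let $|D|=k$ with $F_D\ne\emptyset$. The tuple $(y_i)_{i\in D}$ maps $F_D\cap L_{k+1}$ continuously into $Y_{k,m}$. Since $\dim F_D\le m-k$, the two results above extend it to $F_D$.

Two sets $F_D$ with different index sets of size $k$ meet only inside $L_{k+1}$. So the extensions agree where they overlap, and they paste to continuous maps on the sets $F_i\cap L_k$. A point of $F_D\setminus L_{k+1}$ lies in no $F_l$ with $l\notin D$, so the support condition is preserved. The step $k=1$ finishes the construction. ∎

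*Proof of Theorem 4.* Apply Lemma 2 to $F_i:=S_{\{i\}}$. Choose $\mathcal C^\infty$ functions $\beta_{ij}:\mathbb R^n\to[0,1]$ equal to $1$ near $Z_{ij}$, with compact supports that are pairwise disjoint for each fixed $j$. Define
$$h_j:=\sum_i\beta_{ij}\,(g_i+1)-1 .$$
At each point, $h_j$ is a convex combination of $-1$ and some $g_i$. Hence $h:=\max_jh_j\le\max\{g,-1\}$.

Let $g(x)=0$. Near $x$ we have $g=\max_{i\in T(x)}g_i>-1$, and each $g_i$ with $i\in T(x)$ coincides with some $h_j$. So $h=g$ near $\{g=0\}$. Also $h<0$ wherever $g<0$. It follows that $h_+=g_+$ near $S$. After the outer correction, the feasible sets coincide, and so do the calmness moduli.

If $x\in S$ and $h_j(x)=0$, then $\beta_{ij}(x)=1$ and $g_i(x)=0$ for some $i$. As $x$ maximizes $\beta_{ij}$, we get $\nabla h_j(x)=\nabla g_i(x)$. Thus no new active gradient appears, and we have already seen that none is lost.

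Finally, under linear independence, $S_D$ lies in a manifold of dimension $n-|D|$, so $m\le n$. The original system is then metrically regular, hence calm, at every point of $S$. ∎

### The polyhedral case

Let $n\ge2$, and let
$$P=\{x\in\mathbb R^n:\ \ell_i(x):=c_i-a_i'x\ge0,\ i=1,\dots,M\},\qquad\|a_i\|=1,$$
be an irredundant description of an $n$-dimensional polytope, with facets $F_1,\dots,F_M$. For every $x\in\mathbb R^n$, feasible or not, put $I(x):=\{i:\ell_i(x)=0\}$.

**Definition.** We associate three integers with $P$.

- $\Delta(P)$ is the largest number of facets through a vertex.
- $\chi(P)$ is the least number of colors needed for the facets if facets of the same color must be disjoint.
- $s(P)$ is the least length of a list $J_1,\dots,J_m$ of possibly empty subsets of $\{1,\dots,M\}$ such that:
  - (S1) for each $x\in P$ and $i\in I(x)$, some $j$ satisfies $J_j\cap I(x)=\{i\}$;
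  - (S2) for each $x\notin P$, some $j$ satisfies $J_j\cap I(x)=\emptyset$.

**Theorem 5.** *The least number of inequalities in a calm description of $P$ is:*

*(i) $\Delta(P)$, for $\mathcal C^1$ functions and also for $\mathcal C^\infty$ functions;*

*(ii) $s(P)$, for functions analytic on $\mathbb R^n$ and also for polynomials;*

*(iii) $\chi(P)$, for convex $\mathcal C^1$ functions and also for convex $\mathcal C^\infty$ functions.*

*Proof. Lower bounds.* Let $g_1,\dots,g_m$ be a calm $\mathcal C^1$ description of $P$, with $\kappa$ as in (1). Consider the closed sets
$$W_{ij}:=\{x\in F_i:\ g_j(x)=0,\ \nabla g_j(x)=ta_i\text{ for some }t\ge1/\kappa\}.$$
At a relative interior point of $F_i$, the normal cone is $\mathbb R_+a_i$. Theorem 1(i), applied to $v=a_i$, shows that this point lies in some $W_{ij}$. Taking closures,
$$F_i=\bigcup_{j=1}^mW_{ij}. \tag{4}$$

(i) By (4), the normals of the facets through a vertex are positive multiples of gradients at that vertex. These normals are distinct, so $m\ge\Delta(P)$.

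(ii) Let the $g_j$ be analytic, and put $J_j:=\{i:g_j\equiv0\text{ on }F_i\}$. If $i\in J_j$, then $g_j$ vanishes on the whole hyperplane $\{\ell_i=0\}$. For $x\notin P$ some $g_j(x)$ is positive, which proves (S2).

If $i\notin J_j$, then $W_{ij}$ is nowhere dense in $F_i$. So (4) remains true when the union runs only over those $j$ with $i\in J_j$. Given $x\in F_i$, choose such a $j$ with $x\in W_{ij}$. If $l\in J_j\cap I(x)$, the nonzero vector $\nabla g_j(x)$ is normal to both $\{\ell_i=0\}$ and $\{\ell_l=0\}$. Both hyperplanes contain $x$, so $l=i$. This proves (S1), and $m\ge s(P)$.

(iii) Let the $g_j$ be convex. Give $F_i$ a color $j$ such that $W_{ij}$ contains a point $z$, and write $\nabla g_j(z)=ta_i$. The affine minorant $ta_i'(\cdot-z)$ of $g_j$ vanishes on $F_i$, where $g_j\le0$. It therefore touches $g_j$ at every point of $F_i$, and differentiability gives $\nabla g_j=ta_i$ throughout $F_i$. Consequently, two facets of the same color cannot meet, and $m\ge\chi(P)$.

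*Upper bounds.* Put $w:=\max_i(-\ell_i)$. By Hoffman's lemma, $d(\cdot,P)$ is bounded by a multiple of $w_+$.

(i) Suppose that a face $G$ lies in $k$ facets of $P$. Each vertex of $G$ lies in at least $\dim G$ further facets, so $k+\dim G\le\Delta(P)$. Apply Theorem 4 to the linear system.

(ii) Given a list satisfying (S1) and (S2), put $p_j:=\prod_{i\in J_j}\ell_i$, the empty product being $1$. Let $x\in P$ and $i\in I(x)$. By (S1), some $p_j$ equals $\ell_i$ times a factor that is positive at $x$. By compactness, there are $\varepsilon,c>0$ such that
$$\max_j(-p_j)\ge c\,w\quad\text{on }\{0<w\le\varepsilon\}. \tag{5}$$

On the closed semialgebraic set $\Omega:=\{w\ge\varepsilon\}$, the function $\pi:=\max_j|p_j|$ is positive by (S2). Hence $1/\pi$ has at most polynomial growth there [BCR'98, 2.6.2]. As in [GH'03], we use a sum of high powers:
$$q:=\delta\sum_{i=1}^M(1-\ell_i/R)^{2k}.$$
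Here $R\ge\max_i\max_P\ell_i$, and $\delta>0$ is so small that $\delta Mp_j<1$ on $P$ for all $j$.

On $P$ we have $qp_j<1$ for every $k$. On $\Omega$ we have $q\ge\delta(1+w/R)^{2k}$. Since $P$ is bounded, $w\ge\gamma(1+\|\cdot\|)$ on $\Omega$ for some $\gamma>0$. Thus $q\pi>1$ on $\Omega$ when $k$ is large. Fix such a $k$ and define
$$g_j:=q\,p_j^2-p_j .$$
These polynomials are nonpositive on $P$. On $\Omega$, their maximum is at least $\pi(q\pi-1)>0$. On $\{0<w\le\varepsilon\}$, it is at least $cw$ by (5). So they form a calm description.

(iii) Let $J_1,\dots,J_{\chi(P)}$ be the color classes. Choose $\varepsilon>0$ such that, at each point of $P$, at most one index in each class satisfies $\ell_i<\varepsilon$. Let $\varphi$ be a convex $\mathcal C^\infty$ function on $\mathbb R$ that vanishes on $(-\infty,-1]$ and has $\varphi(0)=1$. The convex functions
$$g_j:=\sum_{i\in J_j}\varphi(-\ell_i/\varepsilon)-1$$
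are nonpositive on $P$. Since $\varphi\ge0$ and $\varphi(t)\ge1+t$ for $t\ge0$, their maximum is at least $w/\varepsilon$ outside $P$. ∎

**Corollary 2** (The cost of calmness). *Writing $\Delta=\Delta(P)$ and $\chi=\chi(P)$,*
$$\log_2\chi\le s(P)\le1+\lceil e\,\Delta^2\ln\chi\rceil .$$
*Consequently, for $M>n\ge4$, the largest number of inequalities required by a calm description of a simple $n$-polytope with $M$ facets is:*

| Constraint functions | Number |
|---|---|
| $\mathcal C^1$ or $\mathcal C^\infty$ | $n$ |
| analytic or polynomial | between $\log_2M$ and $1+\lceil e\,n^2\ln M\rceil$ |
| convex $\mathcal C^1$ or convex $\mathcal C^\infty$ | $M$ |

*Proof.* By (S1), the sets $\{j:i\in J_j\}$ associated with two intersecting facets are incomparable. They therefore define an admissible coloring, so $\chi\le2^{s(P)}$.

For the upper bound we use the standard random construction of cover-free families (cf. [EFF'85]). Fix a coloring with $\chi$ colors. Form $k$ independent random sets of colors, including each color independently with probability $1/\Delta$.

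Given a set $C$ of $\Delta$ colors and a member of $C$, one random set meets $C$ exactly in that member with probability
$$\Delta^{-1}(1-\Delta^{-1})^{\Delta-1}>(e\Delta)^{-1}.$$
There are at most $\chi^\Delta$ such pairs. The probability that some pair is served by none of the $k$ sets is thus less than $\chi^\Delta e^{-k/(e\Delta)}$, which is at most $1$ for $k=\lceil e\Delta^2\ln\chi\rceil$. Take a successful choice, and let $J_j$ consist of the facets with colors in the $j$-th set. Then (S1) holds, and appending the empty set ensures (S2).

For simple polytopes, $\Delta=n$ and $\chi\le M$. For $n\ge4$, the polar of a cyclic polytope with $M$ vertices is simple, and any two of its facets meet [Zi'95]. It has $\chi=M$. ∎

**Example 1 (revisited).** For a triangle, $\Delta=2$ and $\chi=3$. Also $s=3$, because a two-element set does not have three pairwise incomparable subsets. So a triangle can be described by two polynomial inequalities (Theorem 2), but no such system is calm at all its feasible points.

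**Remark.** Two facets of a simple $3$-polytope meet only if they share an edge. By the four color theorem, every such polytope has a calm description by four convex $\mathcal C^\infty$ inequalities. The restriction $n\ge4$ in Corollary 2 is therefore needed.

## 5. Convex sets without convex descriptions

The gap between parts (i) and (iii) of Theorem 5 becomes infinite for general convex bodies.

**Theorem 6.** *There is a convex body $S\subset\mathbb R^4$ that has a calm description by five $\mathcal C^1$ inequalities, but no calm description by finitely many convex $\mathcal C^1$ inequalities.*

*Proof. The body.* For $k\ge2$, choose unit vectors $p_k\to p$ and numbers $\delta_k\in(0,1/4]$ tending to $0$, such that the caps
$$C_k:=\{x\in\mathbb B:p_k'x\ge1-2\delta_k\}$$
are pairwise disjoint and do not contain $p$. In orthonormal coordinates $(y,\zeta)\in\mathbb R^3\times\mathbb R$ with $p_k=(0,-1)$, let $P_k$ be the polyhedron given by
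$$\zeta+1-\delta_k+\varepsilon_k(y_1t+y_2t^2+y_3t^3)+\varepsilon_k^2t^4\ge0,\qquad t=1,\dots,k. \tag{6}$$
The left side is a quartic in $t$. So at most four constraints are active at any point, and their gradients are linearly independent by Vandermonde's determinant.

For $i\ne l$, let $x^k_{il}$ be the point at which this quartic equals $\varepsilon_k^2(t-i)^2(t-l)^2$. It lies in $P_k$, and exactly the constraints $i$ and $l$ of (6) are active there. Take $\varepsilon_k>0$ so small that:

- all the points $x^k_{il}$ lie in the interior of $\mathbb B$;
- all the inequalities (6) are strict on $\mathbb B\setminus C_k$;
- their unit outer normals $a^k_i$ satisfy $\|a^k_i-p_k\|\le\delta_k$.

Put $S:=\mathbb B\cap\bigcap_kP_k$, a convex body containing $\frac12\mathbb B$. Let $F^k_i\subset C_k$ be the set of points of $S$ at which the $i$-th constraint of $P_k$ is active.

*Five inequalities suffice.* For each $k$, Lemma 2 applies to $F^k_1,\dots,F^k_k$ with $m=4$ and gives sets $Z^k_{ij}$. For $j=1,\dots,4$, the set
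$$Z_j:=\{p\}\cup\bigcup_{k,i}Z^k_{ij}$$
is compact. Define $v_j:=a^k_i$ on $Z^k_{ij}$ and $v_j(p):=p$. This is a continuous field of normals to the convex set $S$. Lemma 1 gives $g_j\in\mathcal C^1(\mathbb R^4)$, nonpositive on $S$, with $g_j=0$ and $\nabla g_j=v_j$ on $Z_j$. Add $g_5(x):=(\|x\|^2-1)/2$.

The supporting half-spaces of $\mathbb B$ and the constraints (6) form a compact family of linear inequalities with a Slater point. Hence $N_S(z)$ is generated by the unit normals $a$ of the inequalities active at $z$. Each such $a$ is the gradient at $z$ of an active $g_j$, and it satisfies $a'z\ge1/2$.

Let $u=\sum_a\lambda_aa$ be a unit vector of $N_S(z)$. From $u'z\le1$ we get $\sum_a\lambda_a\le2$, and then $u'u=1$ gives $a'u\ge1/2$ for some $a$. Theorem 1(ii) and the outer correction yield a calm description with five inequalities.

*No convex description exists.* Suppose that $h_1,\dots,h_m$ is a convex $\mathcal C^1$ calm description of $S$, and fix $k$. By linear independence, $F^k_i$ contains a point near $x^k_{il}$ at which $N_S=\mathbb R_+a^k_i$. By Theorem 1(i), some $h_{j(i)}$ is active at that point, with gradient a positive multiple of $a^k_i$. As in the lower bound of Theorem 5(iii), convexity makes this gradient constant on $F^k_i$.

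Since $x^k_{il}\in F^k_i\cap F^k_l$ and $a^k_i\ne a^k_l$, the indices $j(1),\dots,j(k)$ are distinct. Thus $m\ge k$ for every $k$, a contradiction. ∎
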